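\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\avg}{{\mathbb E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\e}{{\mathrm e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\newcommand{\head}[1]{\par\vspace{0.1in}\noindent{\bf #1}}
\allowdisplaybreaks

\title{How Much Independence Does a Faulty Oracle Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In clustering with a faulty oracle, $n$ elements belong to $k$ hidden clusters, and the answer to each same-cluster query is persistently wrong with probability $p=(1-\delta)/2$. The standard analyses treat the errors as mutually independent. We ask what can be recovered when they are only $t$-wise independent. For every fixed $r\ge2$ and $t\in\{2r,2r+1\}$, we show that the average cluster size needed to classify almost all elements is $(k/\delta^2)^{r/(r-1)}$, up to polylogarithmic factors. For $t\le 3$ no cluster size is enough. The lower bounds are information theoretic, and hold once $k$ exceeds a constant depending on $p$. The matching algorithm runs in polynomial time. For large balanced clusters, $4$-wise independence already allows exact recovery with nearly optimal query complexity. Our hard instances lie a polynomial factor above the spectral threshold. To build them we prove that the low-order joint cumulants of the edges of a random graph can be prescribed arbitrarily, within bounds governed by vertex connectivity. The same tool shows that the largest possible clique number of a $t$-wise independent random graph of density $1/2$ is $n^{1/2+1/(2r)}$, again up to polylogarithmic factors.
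\end{abstract}

\maketitle

\section{Introduction}

Mazumdar and Saha \cite{MS} introduced the following model of clustering. There are $n$ elements in $k$ unknown clusters, and an oracle tells us whether two elements of our choice lie in the same cluster. Each answer is wrong with probability $p<\frac12$, and asking again does not change it. Write $\delta=1-2p$. They proved that $\Omega(nk/\delta^2)$ queries are necessary when $p$ is bounded away from $0$, and that $O(nk\log n/\delta^2)$ queries recover every cluster of size $\Omega(\log n/\delta^2)$. Their polynomial time algorithm recovers clusters of size $\Omega(k\log n/\delta^4)$. These guarantees have since been improved in several directions \cite{LMT,PZ,XH,DMT,MPZ}.

The problem statement in \cite{MS} specifies only the error probability of each single answer, while the proofs use mutual independence of the errors. In this paper we ask how much of that independence is needed. We assume only that every $t$ errors are independent, and we determine how large the clusters must be as a function of $t$.

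\head{Crowdsourced Entity Resolution.}
The model is motivated by crowd workers who compare database records. The same workers see many pairs and the same record occurs in many pairs, so mutual independence of all mistakes is a strong assumption. Earlier work weakens it by adding an adversary to independent noise. In \cite{DMT} the adversary controls the answers on an independently sampled set of pairs, and in \cite{CPRT} it changes a bounded number of answers. Our model has no underlying independent noise. Each small set of answers has exactly the law that it has in \cite{MS}, and nothing else is promised.

\head{Stochastic Block Model.}
With independent errors, the table of all answers is a dense stochastic block model. Spectral methods recover equal clusters of size about $k/\delta^2$, up to logarithmic factors \cite{McS,MPZ}. We call this size the \emph{spectral threshold}. For constant $p$ it corresponds to $k\approx\sqrt n$, and it is conjectured to be the limit of polynomial time algorithms, although exhaustive search goes much further \cite{CX}. We find that for each fixed $t$ the information theoretic threshold is polynomially larger than the spectral one, and that a polynomial time algorithm attains it.

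\head{Random Graphs with Limited Independence.}
The closest earlier work is that of Alon and Nussboim \cite{AN} on $t$-wise independent versions of $G(n,\frac12)$. Their eigenvalue estimates bound the clique number by roughly $n^{3/4}$ for $t=4$ and by $O(\sqrt n)$ for $t=\Theta(\log n)$, and they note that $t=\Theta(\log^2n)$ gives the usual logarithmic value. For constant $t$ they construct cliques of size $n^{\Omega(1)}$, with a planting lemma that applies to subgraphs on fewer than $\sqrt n$ vertices. They also observe that a random partition into two cliques is pairwise independent. That observation is the starting point of our construction.

A general source of $t$-wise independent distributions is to repair a distribution whose Fourier weight on levels $1,\dots,t$ is small \cite{AGM,OZ}. See \cite{HKK,Mao} for the relation between bounded independence and the low-degree method. This route can hide a planted structure \emph{below} the spectral threshold. Our structures are far above it, where their low-degree Fourier weight is polynomially large and the repair theorems give nothing.

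\head{Contributions.} We study the following problem. Logarithms are natural.

\begin{problem}
The set $V=[n]$ is partitioned into at most $k$ unknown clusters. Let $E=\binom V2$, and for $e\in E$ let $a_e=1$ if the two ends of $e$ are in the same cluster and $a_e=0$ otherwise. A \emph{$t$-wise independent oracle} is a random vector $Z\in\{0,1\}^E$ with $\avg Z_e=p+\delta a_e$, any $t$ of whose coordinates are independent. Its law is otherwise arbitrary and may depend on the clustering. A query $e$ returns $Z_e$. Given $k$ and $p$, output a partition of $V$ with few errors. The number of \emph{errors} is the distance $d$ to the true clustering, that is, the least number of elements that must be moved to turn one partition into the other.
\end{problem}

For $t\in\{2r,2r+1\}$ the problem is governed by the quantity
\[
\psi_r=\frac{\delta^2}{k}\Big(\frac nk\Big)^{1-1/r}.
\]
Setting $\psi_r=1$ gives the following thresholds.
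\begin{center}
\begin{tabular}{lcccc}
\toprule
independence $t$ & $2,3$ & $4,5$ & $6,7$ & $2r,\,2r+1$\\
\midrule
required cluster size $n/k$ & none suffices & $(k/\delta^2)^2$ & $(k/\delta^2)^{3/2}$ & $(k/\delta^2)^{r/(r-1)}$\\
\bottomrule
\end{tabular}
\end{center}

$\bullet$ {\it Lower Bound (Section~\ref{sec:lb}).} Suppose $k\ge\max\{2,800\delta^2/p^2\}$. This covers every fixed $p$ when $k$ is large, and every $k\ge2$ when $p\ge0.49$. If $\psi_r$ is polylogarithmically small, then with a $(2r+1)$-wise independent oracle any algorithm can be forced to make $n/5$ errors with probability $\frac12-o(1)$, even if it sees all answers (Theorem~\ref{thm:lb}). For $r=1$ this holds however large the clusters are. In particular, the factor $\delta^{-4}$ in the cluster size of \cite{MS}, which was reduced to $\delta^{-2}$ for independent errors \cite{PZ,MPZ}, is unavoidable under $5$-wise independence.

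$\bullet$ {\it Algorithms (Section~\ref{sec:alg}).} With a $2r$-wise independent oracle, a spectral algorithm makes $O(rn/\sqrt{\psi_r})$ expected errors, for arbitrary cluster sizes (Theorem~\ref{thm:ub}). For large balanced clusters, $4$-wise independence gives exact recovery with $O(nk\log n/\delta^2)+\mathrm{poly}(k,1/\delta,\log n)$ queries (Theorem~\ref{thm:exact}). We also let $t$ grow, and show that for constant $p$ polynomially smaller clusters than the spectral threshold become recoverable only at $t=\log^{2-o(1)}n$ (Corollary~\ref{cor:phase}). The algorithms use standard tools, and the main work is in showing that they cannot be improved.

$\bullet$ {\it Planted Clique (Section~\ref{sec:clique}).} For fixed $r\ge2$, a $(2r+1)$-wise independent graph can contain a clique of size $n^{1/2+1/(2r)}/\mathrm{polylog}\,n$, and this is optimal already under $2r$-wise independence (Theorem~\ref{thm:clique}). So the exponent $3/4$ of \cite{AN} is tight.

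\section{Lower bound for the $t$-wise independent oracle}\label{sec:lb}

\begin{theorem}\label{thm:lb}
There is an absolute constant $C$ for which the following holds. Let $r\ge1$, $t=2r+1\le\log^2n$, $k\ge\max\{2,800\delta^2/p^2\}$ and $n\ge Ck\log n$. Suppose that
\[
r=1\qquad\text{or}\qquad \psi_r\le (p/\log n)^{C\sqrt t\log t}.
\]
Then one can assign a $t$-wise independent oracle to each clustering so that every algorithm, on some clustering with $k$ clusters of sizes in $[\frac n{2k},\frac{2n}k]$, makes at least $n/5$ errors with probability at least $\frac12-o(1)$. The algorithm may know the assignment and query all pairs.
\end{theorem}

We will plant two independent clusterings in the answers, in a symmetric way. If either one is regarded as the truth, the other is part of the noise, and it creates correlations along short cycles. We cancel these exactly by adding correlations of the opposite sign. The main lemma says how large such added correlations can be.

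Recall that the joint cumulant of random variables $(Y_e)_{e\in F}$ is
\begin{equation}\label{eq:cum}
\kappa(Y_e:e\in F)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\avg\prod_{e\in B}Y_e,
\end{equation}
where $\pi$ runs over the partitions of $F$. It is multilinear, and it vanishes if the variables split into two independent nonempty groups. For $|F|\ge2$ it does not change when constants are added to the variables. Conversely,
\begin{equation}\label{eq:mom}
\avg\prod_{e\in F}Y_e=\sum_\pi\prod_{B\in\pi}\kappa(Y_e:e\in B).
\end{equation}

For a set $F$ of edges of a loopless multigraph, let $V(F)$ be the set of their endpoints and $v(F)=|V(F)|$. If $|F|\ge2$, define
\[
c(F)=\min_{\emptyset\ne F'\subsetneq F}|V(F')\cap V(F\setminus F')|,\qquad \omega(F)=v(F)-c(F).
\]
Taking $F'$ to be one edge shows $c(F)\le2$. For a simple graph, $c(F)=2$ means that $F$ is $2$-connected. Let $\cH$ be the family of all $F\subseteq E$ with $2\le|F|\le t$. For $F\in\cH$ we have $v(F)\ge3$ and $|F|\le\min\{t,v(F)^2\}$, so
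\begin{equation}\label{eq:size}
1\le\omega(F)\le v(F)\le2t,\qquad |F|\le\sqrt t\,v(F)\le3\sqrt t\,\omega(F).
\end{equation}

\begin{lemma}[Prescribed cumulants]\label{lem:main}
There is an absolute constant $C_0$ such that the following holds for all large $n$. Let $3\le t\le\log^2n$, $\frac1n\le\beta\le\frac12$ and $\Lambda=(\beta^{-1}\log n)^{C_0\sqrt t\log t}$. Let $\mu\in[\beta,1-\beta]^E$, and let $(K(F))_{F\in\cH}$ be any real numbers with
\begin{equation}\label{eq:box}
|K(F)|\le\Lambda^{-v(F)}\,n^{-\omega(F)/2}.
\end{equation}
Then there is a random $Z\in\{0,1\}^E$ with $\avg Z=\mu$ and $\kappa(Z_e:e\in F)=K(F)$ for all $F\in\cH$.
\end{lemma}

The proof rests on the following combinatorial inequality, proved in Appendix~\ref{app}. It plays the role that Euler's formula plays in the genus expansion for random matrices, with the polygons replaced by arbitrary graphs.

\begin{claim}\label{cl:glue}
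Color the edges of a loopless multigraph red and blue. Let $H_1,\dots,H_j$ be edge sets, each containing exactly one red edge and at least one blue edge. Suppose that their red edges are distinct, and that every blue edge of $\bigcup H_i$ lies in at least two of the sets. Suppose also that the sets cannot be split into two nonempty groups with no edge in common. If $F$ is the set of their red edges, then
\[
\sum_i\omega(H_i)\ \ge\ \omega(F)+2\,\Big|V\Big(\bigcup_iH_i\Big)\setminus V(F)\Big|.
\]
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We first construct real random variables with the required cumulants, and then round them to bits.

\head{Step 1: A family of perturbations.}
Let $(G_e)_{e\in E}$ be independent uniform signs, and write $G^S=\prod_{e\in S}G_e$. Fix one edge of each $H\in\cH$ and call it the root of $H$. For $\xi\in\mathbb R^{\cH}$ put
\[
X_e=G_e+D_e,\qquad D_e=\sum_{H\text{ with root }e}\xi_H\,G^{H\setminus\{e\}}.
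\]
These variables have mean zero. (The array $D$ resembles the graph matrices of \cite{AMP}, with a free coefficient for each labelled subgraph.) Set
\[
q=\lceil12t\log_2n\rceil,\qquad T=q^{3\sqrt t},\qquad \lambda=18\sqrt t\log_2t,\qquad \varphi(x)=\Big(\frac{x}{6t^2}\Big)^{\lambda x}.
\]
We restrict $\xi$ to the box
\[
|\xi_H|\le w(H):=(nT)^{-\omega(H)/2}\varphi(\omega(H))\qquad(H\in\cH).
\]

We use two counting bounds. The first is $\sum_{Y\subseteq V}n^{-|Y|}\le\e$. The second is that for every $W\subseteq V$ with $|W|\le2t^2$,
\begin{equation}\label{eq:count}
\sum_{H\in\cH:\,V(H)\subseteq W}2^{-\lambda\omega(H)}\le\sum_{j\ge1}t^{15j\sqrt t}\,t^{-18j\sqrt t}\le2t^{-5}.
\end{equation}
Indeed, $W$ spans at most $2t^4\le t^5-1$ pairs, and by \eqref{eq:size} a set with $\omega(H)=j$ has at most $3j\sqrt t$ edges.

The hypercontractive inequality \cite[Ch.~9]{OD} states that $\|\sum_Sf_SG^S\|_q^2\le\sum_S(q-1)^{|S|}f_S^2$ for $q\ge2$. If $H$ has root $e$ and $Y=V(H)\setminus e$, then $\omega(H)\ge|Y|$, $q^{|H|}\le T^{\omega(H)}$ and $\varphi(\omega(H))\le2^{-\lambda\omega(H)}$. Summing first over the sets $H$ with a given $Y$, we obtain
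\begin{equation}\label{eq:D}
\|D_e\|_q^2\le 2t^{-5}\sum_Yn^{-|Y|}\le\tfrac14 .
\end{equation}

\head{Step 2: Expanding the cumulants.}
Fix $F\in\cH$ and expand $\kappa(X_e:e\in F)$ by multilinearity. A term is specified by a set $J\subseteq F$ and, for each $e\in J$, a set $H_e\in\cH$ with root $e$. Its value is $\prod_{e\in J}\xi_{H_e}$ times the joint cumulant $\kappa_0$ of the monomials
\[
G^{H_e\setminus\{e\}}\ \ (e\in J),\qquad G_e\ \ (e\in F\setminus J).
\]
Every expectation in formula \eqref{eq:cum} for $\kappa_0$ is $0$ or $1$. If $\kappa_0\ne0$, the product of all the monomials is identically $1$. This says that
\begin{equation}\label{eq:xor}
F\text{ is the symmetric difference of the sets }H_e,\ e\in J.
\end{equation}
Put $m=|J|$. In a partition that contributes to $\kappa_0$, every part meets $J$, and its elements outside $J$ are determined by its elements in $J$. Hence $|\kappa_0|$ is at most the number of ordered partitions of $J$, which is at most $m^m$.

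By \eqref{eq:xor}, no term with $m=0$ contributes. For $m=1$ the only contribution has $H_e=F$, and then $\kappa_0=1$. Therefore
\[
\kappa(X_e:e\in F)=\xi_F+Q_F(\xi),
\]
where the polynomial $Q_F$ collects the terms with $m\ge2$.

\head{Step 3: Bounding the nonlinear terms.}
We show that $|Q_F(\xi)|\le w(F)/2$ on the box. Consider a term with $m\ge2$ and $\kappa_0\ne0$. Take a red and a blue copy of each pair in $E$. To $e\in J$ associate the red copy of $e$ together with the blue copy of $H_e\setminus\{e\}$, which is a graph isomorphic to $H_e$. To $e\in F\setminus J$ associate the two parallel copies of $e$, for which $\omega=0$.

The blue edges record the variables in the monomials. Each variable occurs an even number of times. The monomials do not split into two groups on disjoint variables, since $\kappa_0\ne0$. So Claim~\ref{cl:glue} applies. List the sets $H_e$ as $H_1,\dots,H_m$, write $\omega_i=\omega(H_i)$, and let $\omega_1$ be the largest. With $Y=V(\bigcup H_i)\setminus V(F)$, we get
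\[
\omega(F)+2|Y|\le\Omega:=\sum_i\omega_i\le2t^2 .
\]
The function $\varphi$ decreases on $[1,2t^2]$, and $\omega_i\le\Omega/2$ for $i\ge2$. Thus
\[
\prod_i\varphi(\omega_i)=\varphi(\Omega)\prod_i\Big(\frac{\omega_i}{\Omega}\Big)^{\lambda\omega_i}\le\varphi(\omega(F))\prod_{i\ge2}2^{-\lambda\omega_i},
\]
and consequently
\[
\prod_iw(H_i)\le w(F)\,n^{-|Y|}\prod_{i\ge2}2^{-\lambda\omega_i}.
\]
By \eqref{eq:xor}, $H_1$ is determined by $F$ and $H_2,\dots,H_m$. All these sets have their vertices in $V(F)\cup Y=V(\bigcup H_i)$, which has size at most $2t^2$. We sum over $Y$, and then over $H_2,\dots,H_m$ using \eqref{eq:count}:
\[
|Q_F(\xi)|\le w(F)\,\e\sum_{m=2}^tm^m(2t^{-5})^{m-1}\le w(F)\,\e\sum_{m\ge2}(2t^{-3})^{m-1}\le\frac{w(F)}2 .
\]

\head{Step 4: Solving for the coefficients.}
Let $K^*(F)=(4/\beta)^{|F|}K(F)$. Since $t\le\log^2n$, a large enough $C_0$ gives $\Lambda\ge2(4/\beta)^{\sqrt t}\,T^{1/2}(6t^2)^\lambda$. Then \eqref{eq:size} and \eqref{eq:box} imply $|K^*(F)|\le w(F)/2$. So the continuous map $\xi\mapsto(K^*(F)-Q_F(\xi))_{F\in\cH}$ sends the box into itself, and by Brouwer's theorem it has a fixed point. For this $\xi$, the variables
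\[
P_e=\mu_e+\tfrac\beta4X_e
\]
have means $\mu_e$ and joint cumulants $K(F)$.

\head{Step 5: Rounding.}
By \eqref{eq:cum} it is enough to find bits with $\avg\prod_{e\in F}Z_e=\avg\prod_{e\in F}P_e$ for all $|F|\le t$. If all $P_e$ were in $[0,1]$, conditionally independent bits with means $P_e$ would do. We handle the exceptional event by a small Fourier correction, in the spirit of \cite{AGM}.

Call $G$ bad if $|D_e|>1$ for some $e$. By \eqref{eq:D} and Markov's inequality, this has probability at most $n^22^{-q}\le n^{2-12t}$. Let $P'=\mu$ if $G$ is bad and $P'=P$ otherwise, so that always $P'_e\in[\frac\beta2,1-\frac\beta2]$. For multilinear polynomials $f$ of degree at most $t$, define the linear functional $L(f)=\avg f(P)-\avg f(P')$. By \eqref{eq:D}, $\|P_e\|_{2t}\le1-\beta+\frac{3\beta}8\le1$. H\"older's inequality then gives
\[
\Big|L\Big(\prod_{e\in F}z_e\Big)\Big|\le2\Pr(G\text{ is bad})^{1/2}\le n^{-4t}\qquad(|F|\le t).
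\]

Given $G$, let $\nu$ be the product measure on $\{0,1\}^E$ with means $P'$. Its orthonormal basis is $\chi_F(z)=\prod_{e\in F}(z_e-P'_e)/\sqrt{P'_e(1-P'_e)}$. Draw $Z$ with density
\[
1+\sum_{1\le|F|\le t}L(\chi_F)\chi_F(z)
\]
with respect to $\nu$, where $L$ is applied to $\chi_F$ as a fixed polynomial in $z$. The sum has absolute value at most $n^{2t}(8/\beta)^tn^{-4t}\le1$, so this is a probability density. Since $L(1)=0$, every multilinear $f$ of degree at most $t$ satisfies $\avg[f(Z)\mid G]=f(P')+L(f)$. Averaging over $G$ gives $\avg f(Z)=\avg f(P)$.
\end{proof}

We record one consequence of \eqref{eq:mom}. Suppose that $K(B)$ is defined for nonempty edge sets and vanishes unless $B$ is a single edge or is $2$-connected. Let $M(F)=\sum_\pi\prod_{B\in\pi}K(B)$. Then
\begin{equation}\label{eq:factor}
M(F_1\cup F_2)=M(F_1)M(F_2)\qquad\text{whenever }|V(F_1)\cap V(F_2)|\le1,
\end{equation}
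because every $2$-connected subset of $F_1\cup F_2$ lies inside $F_1$ or inside $F_2$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\theta=\min\{1,\frac p{20\delta}\}$ and $\ell=\lfloor\theta^2k\rfloor$. The assumptions on $k$ give
\[
2\le\ell\le k,\qquad \ell\ge p^2k/800,\qquad \delta/k\le p/40,\qquad p\ge 2/n .
\]
Let $\sigma,\tau:V\to[k]$ and $\eta:V\to[\ell]$ be independent uniformly random labelings. Let $a_e,b_e,h_e$ indicate that the ends of $e$ have equal labels under $\sigma,\tau,\eta$ respectively. Put $\bar a_e=a_e-\frac1k$, $\bar b_e=b_e-\frac1k$ and $\bar h_e=h_e-\frac1\ell$. The two candidate clusterings are $\sigma$ and $\tau$. The labeling $\eta$ serves to cancel the cycles of odd length $t$.

\head{Step 1: The means.}
The expected product of the $\bar b_e$ over a nonempty forest is $0$, as one sees by averaging over a leaf. Over a $t$-cycle it equals $z_k:=(k-1)/k^t$, because the matrix $\frac1k(I-\frac1k\mathbf 1\mathbf 1^{\top})$ has $k-1$ nonzero eigenvalues, all equal to $\frac1k$. The same holds for $\bar h_e$ with $\ell$ in place of $k$. Define $\gamma>0$ by
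\[
\gamma^t(1-z_k)z_\ell=z_k .
\]
We have $z_k\le\frac18$ and $z_k/z_\ell\le2(\ell/k)^{t-1}\le2\theta^t$, so $\gamma\le2\theta$. Set
\[
\mu_e=1-p+\frac\delta k-\delta(1-\bar a_e)(1-\bar b_e)(1+\gamma\bar h_e).
\]
With $\gamma$ replaced by $0$ this lies in $[p-\frac{3\delta}{2k},1-p+\frac\delta k]$, and the term containing $\gamma$ has size at most $\frac94\delta\gamma\le\frac{9p}{40}$. Hence $\mu_e\in[\frac p2,1-\frac p2]$. Put
\begin{equation}\label{eq:single}
K^\sigma(\{e\})=\mu_e-(p+\delta a_e)=\delta(1-\bar a_e)\big(\bar b_e-\gamma(1-\bar b_e)\bar h_e\big),
\end{equation}
and symmetrically $K^\tau(\{e\})=\mu_e-(p+\delta b_e)$.

\head{Step 2: The cumulants.}
For $F\in\cH$ we define $K^\sigma(F)=K^\tau(F)=K(F)$ by induction on $|F|$. Let
\[
R^\sigma(F)=\sum_{\pi:\,|\pi|\ge2}\ \prod_{B\in\pi}K^\sigma(B),
\]
and define $R^\tau(F)$ likewise. If $F$ is not $2$-connected, set $K(F)=0$. Otherwise set
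\begin{equation}\label{eq:K}
K(F)=-\avg[R^\sigma(F)\mid\sigma]-\avg[R^\tau(F)\mid\tau]+\avg R^\sigma(F).
\end{equation}
By induction, exchanging $\sigma$ and $\tau$ exchanges $R^\sigma(F)$ and $R^\tau(F)$. So these two have the same expectation, and $K(F)$ is symmetric in $\sigma$ and $\tau$. Also by induction, all these quantities depend only on the partitions that $\sigma,\tau,\eta$ induce on $V(F)$.

\head{Step 3: The cumulants satisfy \eqref{eq:box}.}
First let $F$ be a $t$-cycle. It has no proper $2$-connected subset, so $R^\sigma(F)=\prod_{e\in F}K^\sigma(\{e\})$. Expand this product using \eqref{eq:single}. A term that contains $\bar h_e$ for a nonempty proper subset of $F$ has mean zero over $\eta$. As $t$ is odd, $\avg\prod_{e\in F}(1-\bar b_e)=1-z_k$, and so
\[
\avg[R^\sigma(F)\mid\sigma]=\delta^t\prod_{e\in F}(1-\bar a_e)\cdot\big(z_k-\gamma^t(1-z_k)z_\ell\big)=0 .
\]
Hence $K(F)=0$. Every other $2$-connected $F\in\cH$ has $3\le v(F)\le 2r$ and $|F|\ge v(F)$. For $r=1$ there are no such sets, and \eqref{eq:box} holds trivially.

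Let $r\ge2$. Define $A_1=18$ and $A_j=3\sum_\pi\prod_{B\in\pi}A_{|B|}$, where $\pi$ runs over the partitions of $[j]$ with at least two parts. Unfolding the recursion gives a sum over rooted trees with $j$ labelled leaves and fewer than $j$ internal nodes. There are at most $j^{2j}$ such trees, so $A_j\le(54j^2)^j$.

Let $\rk(B)$ be the number of edges in a spanning forest of $B$. We claim that
\[
|K(F)|\le A_{|F|}\,\delta^{|F|}\ell^{-\rk(F)}\qquad(F\in\cH).
\]
By \eqref{eq:single}, $|K^\sigma(\{e\})|\le6\delta(b_e+h_e+\frac1\ell)$. In a term of $R^\sigma(F)$, bound the parts of size at least two by induction, and expand the bounds for the single edges. This splits the single edges into sets $E_1,E_2,E_3$, and
\[
\avg\Big[\prod_{e\in E_1}b_e\prod_{e\in E_2}h_e\Big]\ell^{-|E_3|}\le\ell^{-\rk(E_1)-\rk(E_2)-\rk(E_3)} .
\]
Since $\rk$ is subadditive, $|\avg[R^\sigma(F)\mid\sigma]|\le\frac13A_{|F|}\delta^{|F|}\ell^{-\rk(F)}$. The same bound holds for the other two terms of \eqref{eq:K}, which proves the claim.

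Take $\beta=p/2$ in Lemma~\ref{lem:main}, and let $\Gamma=800\,\Lambda(54t^2)^{\sqrt t}/p^2$. For $2$-connected $F$ with $v=v(F)\le2r$ we have $\rk(F)=v-1$ and $\omega(F)=v-2$. Therefore
\[
\Lambda^vn^{\omega(F)/2}|K(F)|\le(\Gamma\delta)^vk^{1-v}n^{v/2-1}
=\Big(\Gamma^2\,\frac{\delta^2}k\Big(\frac nk\Big)^{1-2/v}\Big)^{v/2}\le(\Gamma^2\psi_r)^{v/2}\le1,
\]
if $C$ is large enough. This is \eqref{eq:box}.

\head{Step 4: The oracle.}
For each admissible pair $(\mu,K)$ fix one distribution provided by Lemma~\ref{lem:main}. Given $(\sigma,\tau,\eta)$, draw $Z$ from the corresponding distribution. Both $\mu$ and $K$ are symmetric in $\sigma,\tau$, so $(\sigma,Z)$ and $(\tau,Z)$ have the same law.

We check that, conditioned on $\sigma$, the vector $Z$ is a $t$-wise independent oracle for $\sigma$. By \eqref{eq:mom},
\[
\avg\Big[\prod_{e\in F}(Z_e-p-\delta a_e)\ \Big|\ \sigma,\tau,\eta\Big]=M^\sigma(F):=\sum_\pi\prod_{B\in\pi}K^\sigma(B).
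\]
As the $Z_e$ are bits, it suffices to show that $\avg[M^\sigma(F)\mid\sigma]=0$ for $1\le|F|\le t$. For a single edge this follows from \eqref{eq:single}. For $2$-connected $F$ we have $M^\sigma(F)=R^\sigma(F)+K(F)$, and by \eqref{eq:K} its conditional mean is $\avg R^\sigma(F)-\avg R^\tau(F)=0$.

Any other $F$ splits into nonempty sets $F_1,F_2$ with at most one common vertex. The partitions induced by $\tau,\eta$ on $V(F_1)$ are independent of the labels of that vertex, and hence of the partitions induced on $V(F_2)$. So $M^\sigma(F_1)$ and $M^\sigma(F_2)$ are independent given $\sigma$, and we conclude by \eqref{eq:factor} and induction.

\head{Step 5: No algorithm can identify the true clustering.}
Let $\hat\sigma$ be the output of an algorithm that sees $Z$. The events $d(\hat\sigma,\sigma)<n/5$ and $d(\hat\sigma,\tau)<n/5$ have equal probability, and together they imply $d(\sigma,\tau)<2n/5$. By a union bound over the matchings of labels and the Chernoff bound, the last event has probability at most
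\[
k!\,\Pr\big(\mathrm{Bin}(n,\tfrac1k)>\tfrac{3n}5\big)\le k^k\e^{-nD(3/5\|1/k)}=o(1).
\]
Here we used that the KL divergence $D(\frac35\|\frac1k)$ is $\Omega(\log k)$ uniformly in $k\ge2$. Thus $\Pr(d(\hat\sigma,\sigma)<n/5)\le\frac12+o(1)$. Since $n\ge Ck\log n$, all clusters of $\sigma$ have sizes in $[\frac n{2k},\frac{2n}k]$ with probability $1-o(1)$. Averaging over such $\sigma$ completes the proof.
\end{proof}

\section{Algorithms}\label{sec:alg}

We first match Theorem~\ref{thm:lb} in polynomial time. We then reduce the number of queries, and finally consider large $t$. Throughout, $N$ is the symmetric matrix with zero diagonal and $N_{uv}=Z_{uv}-\avg Z_{uv}$.

\subsection{An Efficient Algorithm at the Threshold}

\begin{theorem}\label{thm:ub}
Let $r\ge2$, $0<\varepsilon<1$ and $\psi_r\ge128(r+1)^2/\varepsilon^2$. There is a polynomial time algorithm that makes at most $\varepsilon n$ expected errors, for every clustering with at most $k$ clusters and every $2r$-wise independent oracle.
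\end{theorem}

The algorithm is a low-rank approximation, as in \cite{McS}. The trace method \cite{FK} bounds $\|N\|$ only by about $n^{1/2+1/(2r)}$, which is too weak for the theorem. We use the fact that the top $2k$ singular values cannot all be that large.

\head{Algorithm 1.}

\noindent{\it Phase 1: Denoising.} Query all pairs. Let $A_{uv}=(Z_{uv}-p)/\delta$ for $u\ne v$ and $A_{uu}=1$. Compute a best rank-$k$ approximation $\hat A$ of $A$ in Frobenius norm.

\noindent{\it Phase 2: Rounding.} Draw $h=\lceil k/\varepsilon\rceil$ independent uniform pivots $u_1,\dots,u_h\in V$, and let $S_j=\{v:\hat A_{u_jv}\ge\frac12\}$. Assign each element to the first $S_j$ that contains it. The remaining elements become singletons.

\head{Analysis.}
\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By $2r$-wise independence, a closed walk contributes to $\avg\tr N^{2r}$ only if it uses each of its edges at least twice. Such a walk visits at most $r+1$ vertices, so
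\begin{equation}\label{eq:trace}
\avg\tr N^{2r}\le(r+1)^{2r}n^{r+1}.
\end{equation}
Let $B=\avg A$ be the same-cluster matrix, which has rank at most $k$, and let $\Delta=\hat A-B$. From $\|A-\hat A\|_F\le\|A-B\|_F$ we get $\|\Delta\|_F^2\le\frac2\delta\langle N,\Delta\rangle$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $N$. Since $\Delta$ has rank at most $2k$, we have $\langle N,\Delta\rangle\le(\sum_{i\le2k}s_i^2)^{1/2}\|\Delta\|_F$. By H\"older's inequality,
\[
\|\Delta\|_F^2\le\frac4{\delta^2}\sum_{i\le2k}s_i^2\le\frac4{\delta^2}(2k)^{1-1/r}(\tr N^{2r})^{1/r}.
\]
With \eqref{eq:trace} and Jensen's inequality, this gives $\avg\|\Delta\|_F^2\le8(r+1)^2n^2/(k\psi_r)$.

Let $C_j$ be the true cluster of $u_j$. Every $v\in S_j\triangle C_j$ has $|\Delta_{u_jv}|\ge\frac12$. Hence
\[
\avg\sum_j|S_j\triangle C_j|\le\frac{4h}n\,\avg\|\Delta\|_F^2\le\frac{64(r+1)^2n}{\varepsilon\psi_r}\le\frac{\varepsilon n}2 .
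\]
A cluster of size $x$ contains no pivot with probability at most $\e^{-hx/n}$, and $x\e^{-hx/n}\le n/(\e h)$. So the clusters with no pivot have expected total size at most $\varepsilon n/\e$. An element outside these clusters and outside all the sets $S_j\triangle C_j$ is assigned to the first pivot of its own cluster. The expected number of errors is therefore at most $\varepsilon n$.
\end{proof}

\subsection{Exact Recovery with Few Queries}

Next we follow the scheme of \cite{MS}: cluster a small sample, and then grow its clusters by voting. Under limited independence, the clusters found in the sample may be correlated with all later answers. We overcome this by sampling at random and by making these clusters very pure.

\begin{theorem}\label{thm:exact}
Let $m=\lceil Ck^7\log^4n/\delta^8\rceil$ for a large absolute constant $C$, and suppose $m\le n$. Suppose the clusters $V_1,\dots,V_k$ have size at least $\frac n{20k}$ and the oracle is $4$-wise independent. Then a polynomial time algorithm recovers the clustering exactly with probability $1-o(1)$, using $O(nk\log n/\delta^2+m^2)$ queries.
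\end{theorem}

\head{Algorithm 2.}

\noindent{\it Phase 1: Clustering a sample.} Draw a uniform $m$-subset $U\subseteq V$. Run Algorithm 1 on $U$ with $r=2$ and $\varepsilon=\delta/(1000k\log n)$. Keep the output groups of size at least $\frac m{80k}$.

\noindent{\it Phase 2: Voting.} For each $v\in V$ and each kept group, query $v$ with $\lceil24\log n/\delta^2\rceil$ independent uniform members of the group, using the convention $Z_{vv}=1-p$. Assign $v$ to a group whose average answer exceeds $\frac12$.

\head{Analysis.}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $Z(v,S)$ for the average of $Z_{uv}$ over $u\in S$. The following statements hold together with probability $1-o(1)$, for all $v$ and $i$.
\begin{enumerate}[leftmargin=*]
\item $Z(v,V_i)$ is within $\delta/10$ of $\frac{1+\delta}2$ if $v\in V_i$, and of $\frac{1-\delta}2$ otherwise. Indeed, $4$-wise independence gives $\avg(\sum_{u\in V_i}N_{uv})^4\le3|V_i|^2$. By Markov's inequality and a union bound, the failure probability is $O(k^3/(\delta^4n))=o(1)$.
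\item $|U\cap V_i|\ge\frac m{40k}$ and $|Z(v,U\cap V_i)-Z(v,V_i)|\le\delta/10$. For every fixed $Z$, this follows from the Chernoff--Hoeffding bounds for sampling without replacement \cite{Hoe}.
\item Phase 1 makes at most $\frac{\delta m}{1000k}$ errors on $U$. Theorem~\ref{thm:ub} applies because $\delta^2m^{1/2}k^{-3/2}\ge1152/\varepsilon^2$, and Markov's inequality bounds the failure probability by $1/\log n$.
\item Each average computed in Phase 2 is within $\delta/4$ of the average over the whole group. This is Hoeffding's inequality, applied to the coins of Phase 2.
\end{enumerate}
By (2) and (3), exactly $k$ groups are kept. They can be named $S_1,\dots,S_k$ so that $|S_i\triangle(U\cap V_i)|\le\frac\delta{25}|U\cap V_i|$. Whatever the answers are, this implies $|Z(v,S_i)-Z(v,U\cap V_i)|\le\delta/25$. Since $\frac1{10}+\frac1{10}+\frac1{25}+\frac14<\frac12$, every vote is correct.
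\end{proof}

\subsection{Information-Theoretic Algorithm for Large $t$}

The inefficient algorithm of \cite{MS} relies on subgraphs with $O(\log n/\delta^2)$ vertices. As with cliques in \cite{AN}, an argument of this kind survives once $t$ exceeds the number of pairs in such a subgraph.

\begin{theorem}\label{thm:large}
Let $h=\lceil6\log n/\delta^2\rceil$. With an $h^2$-wise independent oracle, an exhaustive search makes at most $4kh$ errors with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Call a set \emph{dense} if the average answer between any two disjoint $h$-subsets of it exceeds $\frac12$. Repeatedly output and remove a largest dense set, as long as its size is at least $3h$. The remaining elements become singletons.

By Hoeffding's inequality, except with probability $2n^{2h}\e^{-\delta^2h^2/2}\le2n^{-h}$, the average of $N$ between any two disjoint $h$-sets has absolute value below $\delta/2$. Then every subset of a cluster is dense. Moreover, a dense set cannot be split along cluster boundaries into two sets of size at least $h$. So a dense set $S$ with $|S|\ge3h$ has fewer than $h$ elements outside some cluster $V_i$.

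When such an $S$ is removed, it is at least as large as what remains of $V_i$. Thus fewer than $h$ elements of $V_i$ are left, and $V_i$ cannot play this role again. Hence there are at most $k$ rounds, each misplacing fewer than $h$ elements. At the end, fewer than $3h$ elements of each cluster remain.
\end{proof}

\begin{corollary}\label{cor:phase}
Fix $p\in(0,\frac12)$ and $\alpha\in(0,1)$, and let $k=\lfloor n^\alpha\rfloor$. Recovery with $o(n)$ errors and probability $1-o(1)$, for all clusterings and all $t$-wise independent oracles, is possible if $\alpha<\alpha^*$ and impossible if $\alpha>\alpha^*$, where
\[
\alpha^*=\begin{cases}
\frac{r-1}{2r-1}&\text{if }t\in\{2r,2r+1\}\text{ for a fixed }r\ge1,\\[2pt]
\frac12&\text{if }t\to\infty\text{ and }t\le\log^2n/(\log\log n)^5,\\[2pt]
1&\text{if }t\ge37\log^2n/\delta^4 .
\end{cases}
\]
\end{corollary}

\begin{proof}
We have $\psi_r=\Theta(n^{(1-\alpha)(1-1/r)-\alpha})$, and the exponent changes sign at $\alpha=\frac{r-1}{2r-1}$. Theorems~\ref{thm:lb} and~\ref{thm:ub} give the first case. In the second case, for $\alpha<\frac12$ use Theorem~\ref{thm:ub} with a large fixed $r$. For $\alpha>\frac12$ use Theorem~\ref{thm:lb} with $r=\lfloor t/2\rfloor$, noting that $(\log n/p)^{O(\sqrt t\log t)}=n^{o(1)}$. The last case is Theorem~\ref{thm:large}.
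\end{proof}

\section{Connection to Planted Clique}\label{sec:clique}

In \cite{MS} the planted clique problem appears as a computational obstacle. Under bounded independence a different obstacle arises, since the noise alone can contain very large cliques. A \emph{$t$-wise independent graph} is a random graph on $V$ whose edge indicators are $t$-wise independent uniform bits.

\begin{theorem}\label{thm:clique}
Fix $r\ge2$. Every $2r$-wise independent graph has expected clique number at most $1+(r+1)n^{1/2+1/(2r)}$. There is a $(2r+1)$-wise independent graph that, with probability $1-o(1)$, contains a clique of size $n^{1/2+1/(2r)}/(\log n)^{O(1)}$.
\end{theorem}

\begin{proof}
A clique of size $s$ forces the $\pm1$ adjacency matrix to have norm at least $s-1$. This matrix satisfies \eqref{eq:trace}, which gives the upper bound.

For the construction let $t=2r$. Constants may depend on $r$. Put $\rho=n^{-1/2+1/t}(\log n)^{-C}$ for a large $C$. Let $(x_u)_{u\in V}$ be independent $\mathrm{Bernoulli}(\rho)$ variables, and let $S=\{u:x_u=1\}$. Define
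\[
y_u=\frac{x_u-\rho}{1-\rho},\qquad K(\{uv\})=\frac{y_uy_v}2,\qquad \mu_{uv}=\frac12+K(\{uv\}).
\]
Then $\mu_e=1$ for pairs inside $S$, and $\mu_e\in[\frac14,\frac34]$ for all other pairs.

\head{Step 1: The cumulants.}
We define $K(F)$ for $F\in\cH$ by induction, as a function of $(x_u)_{u\in V(F)}$. Let $R(F)=\sum_{|\pi|\ge2}\prod_{B\in\pi}K(B)$ and $M(F)=R(F)+K(F)$. If $F$ is not $2$-connected, set $K(F)=0$. Otherwise, for $u\in V(F)$ let $I_u$ indicate that $S\cap V(F)=\{u\}$, and let $I_0$ indicate that $S\cap V(F)=\emptyset$. Set
\begin{gather*}
\alpha_u=\begin{cases}\avg[R(F)x_u]&\text{if }|F|\le r,\\ 0&\text{if }|F|>r,\end{cases}\qquad
\alpha_0=\avg R(F)-\sum_{u\in V(F)}\alpha_u,\\
K(F)=-\alpha_0\frac{I_0}{\avg I_0}-\sum_{u\in V(F)}\alpha_u\frac{I_u}{\avg I_u}.
\end{gather*}
Then $\avg M(F)=0$. If $|F|\le r$, then also $\avg[M(F)x_u]=0$, and therefore
\begin{equation}\label{eq:leaf}
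\avg[M(F)\mid x_u]=0\qquad\text{for all }u\in V(F).
\end{equation}
Single edges satisfy \eqref{eq:leaf} as well.

If $F\in\cH$ is not $2$-connected, its block decomposition has two blocks that each meet the rest of $F$ in at most one vertex. One of them has at most $r$ edges. By \eqref{eq:factor} and \eqref{eq:leaf}, $\avg M(F)=0$. So $\avg M(F)=0$ whenever $1\le|F|\le t$.

\head{Step 2: The cumulants satisfy \eqref{eq:box}.}
Let $g(F)=\prod_{u\in V(F)}\max\{x_u,\rho\}$. We show by induction that $|K(F)|=O(g(F))$, which is clear for single edges. Let $F$ be $2$-connected and $v=v(F)$. The induction hypothesis gives $|R(F)|=O(g(F))$, so $\alpha_0$ and all $\alpha_u$ are $O(\rho^v)$. Thus $K(F)$ is $O(\rho^v)$ when $I_0=1$, is $O(\rho^{v-1})$ when some $I_u=1$, and is zero otherwise. This completes the induction.

If $|F|>r$, then $v\le t$ and $|K(F)|=O(\rho^v)$. If $|F|\le r$, then $v\le t/2$ and $|K(F)|=O(\rho^{v-1})$. In both cases $|K(F)|=O(n^{1-v/2}(\log n)^{-C(v-1)})$. For large $C$ this gives \eqref{eq:box} with $\beta=\frac14$.

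\head{Step 3: The graph.}
Given $x$, apply Lemma~\ref{lem:main} with the means inside $S$ temporarily set to $\frac12$. Then overwrite $Z_e=1$ for all pairs inside $S$. The cumulants of order at least two are unchanged, because $K(F)=0$ whenever $F$ contains such a pair. By \eqref{eq:mom}, $\avg\prod_{e\in F}(Z_e-\frac12)=\avg M(F)=0$ for $1\le|F|\le2r$. So $Z$ is $2r$-wise independent. It contains the clique $S$, and $|S|\ge\rho n/2$ with probability $1-o(1)$.

Now replace the graph by its complement with probability $\frac12$. This cancels all centered moments of odd order. The result is $(2r+1)$-wise independent and contains the clique with probability $\frac12-o(1)$. Finally, place independent copies of this construction on $\lfloor\log n\rfloor$ disjoint sets of $\lfloor n/\log n\rfloor$ vertices, and choose all other edges independently. With probability $1-o(1)$ some copy contains its clique.
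\end{proof}

\begin{remark}
Our matching bounds concern recovery of almost all elements, and they leave a polylogarithmic gap. Theorem~\ref{thm:lb} also rules out exact recovery below the threshold, but Theorem~\ref{thm:exact} needs polynomially larger clusters. We do not know the exact recovery threshold for fixed $t$. For $t\le3$, we also leave open the case where $k$ is fixed and $p$ is small.
\end{remark}

\appendix
\section{Proof of Claim~\ref{cl:glue}}\label{app}

We glue the sets one at a time. The next claim handles a single step.

\begin{claim}\label{cl:step}
Let $B,H$ be edge sets such that $P=B\setminus H$, $Q=H\setminus B$ and $O=B\cap H$ are nonempty. Let $P\cup Q\subseteq B'\subseteq B\cup H$, and let $u=|V(B\cup H)\setminus V(B')|$. Then
\[
\omega(B)+\omega(H)\ge\omega(B')+2u .
\]
\end{claim}

\begin{proof}
The $u$ lost vertices meet only edges of $O$, so they lie in $V(B)\cap V(H)$. With $I=V(B)\cap V(H)\cap V(B')$, this gives $v(B)+v(H)=v(B')+2u+|I|$. It remains to show that
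\begin{equation}\label{eq:cut}
c(B)+c(H)\le|I|+c(B').
\end{equation}

Let $B'=X\sqcup Y$ be a split that attains $c(B')$, and let $S=V(X)\cap V(Y)$. Suppose the two sides can be named so that $X\cap P$ and $Y\cap Q$ are both nonempty. In that case put $X'=X\cap P$ and $Y'=Y\cap Q$. Otherwise one side, say $X$, contains all of $P\cup Q$. Then $Y\subseteq O$, and we put $X'=P$ and $Y'=Y$. In both cases
\[
\emptyset\ne X'\subsetneq B,\quad X'\subseteq X,\quad B\setminus X'\subseteq O\cup Y,
\]
and
\[
\emptyset\ne Y'\subsetneq H,\quad Y'\subseteq Y,\quad H\setminus Y'\subseteq O\cup X .
\]

Let $S_1=V(X')\cap V(B\setminus X')$ and $S_2=V(Y')\cap V(H\setminus Y')$. A vertex of $S_1$ meets $X$, so it is in $V(B')$. It also meets $O$ or $Y$, so it is in $I$ or in $S$. The same argument applies to $S_2$. A vertex of $S_1\cap S_2$ meets both $X'\subseteq X\cap B$ and $Y'\subseteq Y\cap H$, so it is in $I\cap S$. Therefore
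\[
c(B)+c(H)\le|S_1\cup S_2|+|S_1\cap S_2|\le|I\cup S|+|I\cap S|=|I|+|S|,
\]
which is \eqref{eq:cut}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:glue}]
Order the sets so that each $H_i$ with $i\ge2$ shares an edge with an earlier one. Let $B_i$ consist of the edges of $H_1\cup\dots\cup H_i$ that are red or lie in some later set. Then $B_j=F$. Also $B_1=H_1$, because every blue edge lies in two sets.

For $i<j$ we apply Claim~\ref{cl:step} with $B=B_i$, $H=H_{i+1}$ and $B'=B_{i+1}$. The red edge of $H_1$ lies in $P$, and the red edge of $H_{i+1}$ lies in $Q$. The ordering ensures $O\ne\emptyset$. Clearly $B'\subseteq B\cup H$. An edge of $B\cup H$ that is missing from $B'$ is blue and occurs for the last time in $H_{i+1}$. It also occurs in an earlier set, so it lies in $O$. Hence $P\cup Q\subseteq B'$, and
\[
\omega(B_i)+\omega(H_{i+1})\ge\omega(B_{i+1})+2\,|V(B_i\cup H_{i+1})\setminus V(B_{i+1})| .
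\]
Every vertex of $V(\bigcup_iH_i)\setminus V(F)$ is lost in at least one of these steps. Summing over $i$ proves the claim.
\end{proof}

\end{document}
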